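# A Capacity Criterion for the Convergence of Stochastic Processes That Resemble a Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sánchez-López and Cerquides proved that a locally bounded stochastic process converges almost surely if its expected directions *resemble* the gradient of a smooth convex function. Their theorem imposes the Robbins–Monro constraint on the learning rate, and they asked which weaker conditions still give convergence in probability. We remove the constraint and find the exact condition. To every set of times we attach a *capacity*, computed from the learning rate. It bounds from above, and in the worst case from below, the probability of finding the process away from the solution at one of those times. One necessary and sufficient criterion then covers convergence in probability, almost sure convergence along any prescribed subsequence, and almost sure convergence. It holds for moments of every order $p>1$ and for drifts ranging from arbitrarily weak to linear. For instance, under the remaining hypotheses of the original theorem, every non-summable learning rate $\gamma_t=o(t^{-1/2})$ guarantees convergence in probability, while $\gamma_t=c(t+1)^{-1/2}$ does not. With bounded second moments, a non-summable and non-increasing learning rate guarantees it if, and only if, $\gamma_t\log t\to0$.

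**Keywords:** stochastic process; stochastic approximation; convergence in probability; learning rate; Lyapunov functions

## 1. Introduction

A stochastic optimization algorithm is seldom inspected at every iteration. Its user reads the last iterate, or a sparse list of checkpoints, and chooses the learning rate with those moments in mind. Common choices decay slowly or are restarted from time to time [1]. Convergence theory, in contrast, mostly describes the whole trajectory, and it asks the learning rate $\gamma$ to satisfy the standard constraint of Robbins and Monro [2],

$$\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty. \tag{1}$$

Under this constraint, Sánchez-López and Cerquides [3] unified the theorems of Bottou [4] and Sunehag et al. [5]. Their result, stated in Appendix A, gives almost sure convergence when the second moments of the directions are controlled by a function $\phi$ and the expected directions resemble $\nabla\phi$. In their conclusions they ask how the conditions can be relaxed if only convergence in probability is wanted.

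Almost sure convergence of the whole trajectory has been studied extensively. The supermartingale method of Gladyshev [6] and Robbins and Siegmund [7] needs no convexity, and it tolerates very weak drifts and biased noise [8,9]. Recently, Nguyen et al. [10] showed that the exponent 2 in (1) can be replaced by $p$ when the noise has moments of order $p>1$ and the drift is proportional to the Lyapunov function.

Results without such a summability condition use more structure than resemblance provides. They assume a drift that grows with the Lyapunov function [11], tightness of the iterates [12], or expected directions that are subgradients of a convex objective [13–15]. Resemblance only gives a constant drift, which the noise can overcome far from the solution. We know of no earlier description of the learning rates that ensure convergence in probability in this setting.

This article gives that description as a case of a more general one. Let $S$ be a set of times, let $\tau_t$ be the first element of $S$ larger than $t$, and put

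$$c_b(S)=\sum_{t<\sup S}\frac{\gamma_t^2}{1+\sum_{t<s<\tau_t}\gamma_s\exp\left(-b\sum_{t<i<s}\gamma_i^2\right)},\qquad b\ge0. \tag{2}$$

Consider the processes that satisfy the hypotheses of [3] other than (1), and sets $S_n$ with $\min S_n\to\infty$. We prove that the largest error over $S_n$ tends to zero in probability, for all these processes, if and only if $c_b(S_n)\to0$ for every $b$. The sets $S_n=\{n,n+1,\dots\}$ give back (1) and the theorem of [3]. The sets $S_n=\{n\}$ answer its question. The main theorem extends this to other moments and other drifts.

Several ingredients have precedents. Bounding exit probabilities by time-dependent supermartingales is classical [16]. Powers of a Lyapunov function are used in [10], and discarding a neighborhood of the solution to avoid square summability appears in [10,17]. Rare jumps timed to be visible at a prescribed later moment were used by Pemantle and Rosenthal [18]. For $b=0$ and $S=\{n\}$, the sum (2) is close to those in the last-iterate bounds for convex objectives [13–15], where the benefit of linearly decaying rates was established. Our contribution is the capacity and the proof that it is exact for every bounded learning rate and every choice of observation times.

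Section 2 states the main result, and Section 3 defines the capacity. Section 4 proves the result, recovers the known theorems and derives the new criteria.

## 2. Main Result. Admissible Processes and Observation Schemes

Let $Z=\{Z_t\}_{t\in\mathbb N}$, with $\mathbb N=\{0,1,\dots\}$, be a process in $\mathbb R^k$ adapted to a filtration $\{\mathcal F_t\}$, for instance its natural one. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. As in [3], $Z$ has director process $X$ and learning rate $\gamma$ if

$$Z_{t+1}=Z_t-\gamma_tX_t.$$

The learning rate is deterministic, and we assume only that $0<\gamma_t\le1$. Any bounded learning rate reduces to this case by rescaling $X$.

Throughout, $\phi:\mathbb R^k\to[0,\infty)$ is a differentiable function with Lipschitz gradient. We fix $p>1$ and write

$$q=\min(p,2),\qquad \Gamma_t=\sum_{s<t}\gamma_s,\qquad Q_t=\sum_{s<t}\gamma_s^q.$$

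### 2.1. Admissible Processes and Aim of the Article

The first definition is the moment bound of [3], with an arbitrary order and without constraint (1).

**Definition 1.** *The process $Z$ is **$p$-bounded by $\phi$** if there are $A,B\ge0$ such that, for every $t$,*

$$\mathbb E_t\|X_t\|^p\le\big(A+B\phi(Z_t)\big)^{p/2}\quad\text{a.s.} \tag{3}$$

Next we let the strength of the resemblance depend on the value of $\phi$. A *profile* is a continuous function $h:[0,\infty)\to(0,\infty)$ such that $h=1$ on $[0,1]$ and

$$\kappa(u)=\frac{h(u)}{\max(1,u)}$$

is non-increasing. In particular, $0<\kappa\le1$ and $u\kappa(u)\le h(u)$.

**Definition 2.** *The process $Z$ **$h$-resembles** $\nabla\phi$ if there is $T\in\mathbb N$ with the following property. For every $\delta>0$ there is $\epsilon_0>0$ such that, for all $t\ge T$,*

$$\nabla\phi(Z_t)^\intercal\,\mathbb E_t[X_t]\ge\epsilon_0\,h(\phi(Z_t))\quad\text{a.s. on }\{\phi(Z_t)>\delta\}. \tag{4}$$

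*We call $Z$ **admissible** if it is $p$-bounded by $\phi$ and $h$-resembles $\nabla\phi$. It is **uniformly admissible** if, moreover, (3) holds with $B=0$.*

**Example 1.** *Let $Z$ and $\phi$ satisfy the hypotheses of Theorem A1, except possibly (1). Subtract from $\phi$ its minimum value. By continuity, $\{\phi>\delta\}$ avoids a ball around the minimum point $\overline\eta$. Hence $Z$ is admissible with $p=2$ and $h\equiv1$. By convexity, $\phi$ is bounded away from zero outside every ball around $\overline\eta$. So $\phi(Z_t)$ may be replaced by $\|Z_t-\overline\eta\|$ in every convergence statement below.*

**Example 2.** *The profile $h(u)=\max(1,u)$ covers drifts proportional to $\phi$, as in [10,11]. At the other extreme, suppose that the left side of (4) is only bounded away from zero on each set $\{\delta<\phi\le R\}$, as in [6,8]. Then (4) holds for a profile whose $\kappa$ decreases fast enough.*

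The modes of convergence that interest us differ only in the times at which the process is observed.

**Definition 3.** *An **observation scheme** is a sequence $(S_n)$ of non-empty subsets of $\mathbb N$ with $\min S_n\to\infty$. The process $Z$ **converges along** $(S_n)$ if*

$$\sup_{t\in S_n}\phi(Z_t)\longrightarrow0\quad\text{in probability.}$$

**Example 3.** *The scheme $S_n=\{n\}$ gives convergence in probability. If $S$ is infinite, the scheme $S_n=S\cap[n,\infty)$ gives almost sure convergence as $t\to\infty$ in $S$, because the suprema decrease with $n$. The case $S=\mathbb N$ is almost sure convergence.*

Our aim is to decide, given a learning rate and a scheme, whether all admissible processes converge along the scheme. Here is an instance that Theorem A1 does not cover.

**Example 4.** *Divide time into cycles $j=1,2,\dots$ of $N_j=2^{j^2}$ steps. In cycle $j$, let the learning rate decay linearly from $g_j=j^{-2}$, through the values $g_j\,i/N_j$ for $i=N_j,\dots,1$. Then $\sum_t\gamma_t^2=\infty$. Let $Z$ be as in Example 1, with $B=0$. Section 4.5 shows that $Z$ converges almost surely at the ends of the cycles, although the full sequence need not even converge in probability.*

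### 2.2. Main Result

The criterion uses numbers $\operatorname{cap}_{\epsilon,b}(S)$, defined in Section 3. Apart from the set $S$ and the parameters $\epsilon$ and $b$, they depend only on $\gamma$, $p$ and $h$. For $p=2$ and $h\equiv1$ they agree with (2) up to a constant factor.

**Theorem 1.** *Fix $p>1$, a profile $h$, a learning rate $\gamma$ and an observation scheme $(S_n)$. The following statements are equivalent.*

- *(a) For every $k$ and $\phi$, every admissible process converges along $(S_n)$.*
- *(b) For $k=2$ and $\phi(\eta)=\|\eta\|^2$, every admissible process with $Z_0=0$ and $\mathbb E_t[X_t]=\nabla L(Z_t)$, for some $C^1$ function $L$, converges along $(S_n)$.*
- *(c) $\operatorname{cap}_{\epsilon,b}(S_n)\to0$ for every $\epsilon\in(0,1/2]$ and every $b\ge0$.*

*Suppose in addition that*

$$h(u)=O(\sqrt u)\text{ as }u\to\infty,\quad\text{and either }p\le2\text{ or }\big(\inf h>0\text{ and }\gamma_t\to0\big). \tag{U}$$

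*Then the equivalence also holds with uniformly admissible processes in (a) and (b), and only $b=0$ in (c).*

The first requirement in (U) is natural, since for $B=0$ the left side of (4) is $O(\sqrt{\phi(Z_t)})$. The theorem is proved in Section 4.2 from two non-asymptotic bounds, Propositions 4 and 5.

## 3. Barriers and Sets of Times. Capacity

A process can be far from the solution at an observation time because of one earlier jump. The jump must be high enough that the drift cannot undo it in the time available. We compute this height, and then add up the probabilities that the moment bound allows for such jumps. In this section $\epsilon\in(0,1/2]$ and $b\ge0$ are fixed.

### 3.1. The Barrier of a Set of Times

For $u\ge1$, put

$$F_t(u)=e^{b\gamma_t^q}\big(u-\epsilon\gamma_th(u)\big)=u\,e^{b\gamma_t^q}\big(1-\epsilon\gamma_t\kappa(u)\big). \tag{5}$$

This function is continuous, strictly increasing and unbounded. It models one step of $\phi(Z_t)$, where $\epsilon$ accounts for the drift and $b$ for the growth of the noise. The *orbit* of $u\ge1$ from time $t$ is given by $u_t=u$ and $u_{s+1}=F_s(u_s)$. It is stopped when it falls below 1.

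**Definition 4.** *Let $S\subset\mathbb N$ be non-empty. Its **barrier** $\ell_t=\ell_t(S)$ is defined for the integers $0\le t\le\sup S$ by*

$$\ell_t=1\quad\text{if }t\in S,\qquad \ell_t=\min\{u\ge1\mid F_t(u)\ge\ell_{t+1}\}\quad\text{if }t\notin S. \tag{6}$$

*We write $\ell(t,n)=\ell_t(\{n\})$.*

The recursion runs backwards from each element of $S$. Thus $\ell_t(S)=\ell(t,n)$, where $n$ is the first element of $S$ with $n\ge t$.

**Proposition 1.** *The barrier has the following properties.*

*(i) The orbit of $u$ from time $t$ is at least 1 at all times in $[t,n]$ if, and only if, $u\ge\ell(t,n)$. In particular, $\ell(t,n)$ is non-decreasing in $n$.*

*(ii) There is $c=c(p,\epsilon,b)$ such that $F_t(\ell_t)^{p/2}\le\ell_{t+1}^{p/2}+c\gamma_t^p$ for all $S$ and all $t<\sup S$.*

**Proof.** Part (i) follows by backward induction on $t$, since $F_t$ is increasing.

For (ii), if $\ell_t>1$, then $t\notin S$, and $F_t(\ell_t)=\ell_{t+1}$ by continuity and minimality. Suppose that $\ell_t=1$, and choose $\gamma_*>0$ with $b\gamma_*^{q-1}\le\epsilon$. If $\gamma_t\le\gamma_*$, then

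$$F_t(1)\le\exp(b\gamma_t^q-\epsilon\gamma_t)\le1\le\ell_{t+1}.$$

Otherwise $F_t(1)^{p/2}\le e^{pb/2}\le c\gamma_t^p$, with $c=e^{pb/2}\gamma_*^{-p}$. □

### 3.2. The Capacity of a Set of Times

A step whose $p$-th moment is $\gamma_t^p$ can have length $\sqrt{\ell_{t+1}}$ with probability $\gamma_t^p\ell_{t+1}^{-p/2}$. This suggests the main definition, named by analogy with potential theory.

**Definition 5.** *The **capacity** of a non-empty set $S\subset\mathbb N$ is*

$$\operatorname{cap}_{\epsilon,b}(S)=\sum_{0\le t<\sup S}\frac{\gamma_t^p}{\ell_{t+1}(S)^{p/2}}\in[0,\infty]. \tag{7}$$

For the resemblance of [3], the barrier is explicit up to constants.

**Proposition 2.** *Let $h\equiv1$ and $D_b(t,n)=\sum_{t\le s<n}\gamma_se^{-b(Q_s-Q_t)}$. Then*

$$\frac\epsilon2\big(1+D_b(t,n)\big)\le\ell(t,n)\le1+D_b(t,n).$$

*In particular, $c_b(S)\le\operatorname{cap}_{\epsilon,b}(S)\le(2/\epsilon)\,c_b(S)$ when $p=2$.*

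**Proof.** For $t<n$ we have

$$\ell(t,n)=\max\big\{1,\ \epsilon\gamma_t+e^{-b\gamma_t^q}\ell(t+1,n)\big\},\qquad D_b(t,n)=\gamma_t+e^{-b\gamma_t^q}D_b(t+1,n).$$

Backward induction gives $\epsilon D_b(t,n)\le\ell(t,n)\le1+D_b(t,n)$. Combine this with $\ell(t,n)\ge1$. □

We say that the **return condition** holds for $(\epsilon,b)$ if $\lim_n\ell(t,n)=\infty$ for every $t\ge1$. By Proposition 1(i), this means that every orbit from a time $t\ge1$ eventually falls below 1. For $h\equiv1$, Proposition 2 shows that it is equivalent to

$$\sum_t\gamma_te^{-bQ_t}=\infty. \tag{8}$$

**Proposition 3.** *Let $S$ be infinite. Then $\operatorname{cap}_{\epsilon,b}(S\cap[n,\infty))\to0$ if, and only if, $\operatorname{cap}_{\epsilon,b}(S)<\infty$ and the return condition holds for $(\epsilon,b)$.*

**Proof.** Consider the term of index $t$ in the series for $S\cap[n,\infty)$. It is non-increasing in $n$, and it tends to zero exactly when $\ell(t+1,n)\to\infty$. For $t\ge n$ it equals the corresponding term for $S$. These facts give necessity, and dominated convergence gives sufficiency. □

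## 4. Proof of Main Result. Old and New Convergence Theorems

We first bound the probability of a large error from above by the capacity. Then we construct processes that attain the bound. The remaining subsections specialize the theorem.

### 4.1. Capacity as an Upper Bound

We need a one-step estimate, whose proof is in Appendix B.

**Lemma 1.** *Let $Z$ be admissible, let $0<d\le1/2$, and put $x_t=\big(\sqrt{\phi(Z_t)}-d\big)_+$. There are $T\ge1$, $\epsilon_1>0$ and $a,b_1\ge0$ such that, for $t\ge T$,*

$$\mathbb E_t[x_{t+1}^p]\le x_t^p\big(1-\epsilon_1\gamma_t\kappa(\phi(Z_t))+b_1\gamma_t^q\big)+a\gamma_t^p. \tag{9}$$

*If $Z$ is uniformly admissible and (U) holds, one can take $b_1=0$.*

The errors in (9) need not be summable, so the Robbins–Siegmund theorem does not apply. Instead, we divide by the barrier and truncate.

**Proposition 4.** *Let $Z$ be admissible and $0<\delta\le1$. There are $\epsilon\in(0,1/2]$, $b\ge0$, $T\ge1$ and $C<\infty$ such that every $S$ with $\min S\ge T$ and finite capacity satisfies*

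$$P\big[\exists t\in S:\phi(Z_t)\ge\delta\big]\le C\operatorname{cap}_{\epsilon,b}(S)+\mathbb E\min\big\{1,\ C\phi(Z_T)^{p/2}\operatorname{cap}_{\epsilon,b}(S)\big\}. \tag{10}$$

*If $Z$ is uniformly admissible and (U) holds, one can take $b=0$.*

**Proof.** Apply Lemma 1 with $d=\sqrt\delta/2$, and set $\epsilon=\min(1/2,\epsilon_1/p)$ and $b=2b_1/p$. Let $\ell$ be the barrier of $S$, and define

$$V_t=\min\left\{1,\ \frac{x_t^p}{d^p\,\ell_t^{p/2}}\right\}.$$

If $t\in S$ and $\phi(Z_t)\ge\delta$, then $\ell_t=1$ and $x_t\ge d$, so $V_t=1$. We claim that, for $T\le t<\sup S$,

$$\mathbb E_t[V_{t+1}]\le V_t+(c+ad^{-p})\,\frac{\gamma_t^p}{\ell_{t+1}^{p/2}}, \tag{11}$$

where $c$ is the constant of Proposition 1(ii).

The claim is clear on $\{V_t=1\}$. On $\{V_t<1\}$ we have

$$\sqrt{\phi(Z_t)}\le x_t+d<2d\sqrt{\ell_t}\le\sqrt{\ell_t},$$

and therefore $\kappa(\phi(Z_t))\ge\kappa(\ell_t)$. Since $e^{-2y}\le1-y$ on $[0,1/2]$,

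$$1-\epsilon_1\gamma_t\kappa(\ell_t)+b_1\gamma_t^q\le\exp\big(b_1\gamma_t^q-p\epsilon\gamma_t\kappa(\ell_t)\big)\le\left(\frac{F_t(\ell_t)}{\ell_t}\right)^{p/2}.$$

Hence, on $\{V_t<1\}$, inequality (9) gives

$$\mathbb E_t[V_{t+1}]\le\frac{\mathbb E_t[x_{t+1}^p]}{d^p\ell_{t+1}^{p/2}}\le V_t\,\frac{F_t(\ell_t)^{p/2}}{\ell_{t+1}^{p/2}}+\frac{a\gamma_t^p}{d^p\ell_{t+1}^{p/2}}.$$

Proposition 1(ii) and $V_t\le1$ now yield (11).

Fix $n\in S$, and stop $V$ at the first time in $[T,n]$ at which it equals 1, or at $n$ if there is none. Summing (11) up to this bounded stopping time gives

$$P\big[\exists t\in[T,n]:V_t=1\big]\le\mathbb E[V_T]+(c+ad^{-p})\operatorname{cap}_{\epsilon,b}(S).$$

Let $n$ increase to $\sup S$. Finally, the term of index $T-1$ in (7) shows that $\ell_T^{-p/2}\le\gamma_{T-1}^{-p}\operatorname{cap}_{\epsilon,b}(S)$. Since $x_T^p\le\phi(Z_T)^{p/2}$, this bounds $\mathbb E[V_T]$ as required. □

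If $Z_0$ is deterministic, then $\mathbb E[\phi(Z_T)^{p/2}]<\infty$. This follows by induction from (3), because $\sqrt\phi$ is Lipschitz (Appendix B). In that case the right side of (10) is at most a constant times the capacity.

### 4.2. Capacity as a Lower Bound

Fix $\epsilon\in(0,1/2]$ and $b\ge0$. Identify $\mathbb R^2$ with $\mathbb C$, and let

$$\phi(z)=|z|^2,\qquad L(z)=\frac\epsilon4\int_0^{|z|^2}\kappa(u)\,du,\qquad \nabla L(z)=\frac\epsilon2\kappa(|z|^2)\,z.$$

We consider gradient descent on $L$ with a multiplicative and an additive noise,

$$Z_0=0,\qquad Z_{t+1}=M_t\big(Z_t-\gamma_t\nabla L(Z_t)\big)+J_t. \tag{12}$$

The multipliers are chosen as follows.

- If $p\le2$, let $M_t=\pm e^{b\gamma_t^p/2}$, where the minus sign has probability $\frac12(1-e^{-b\gamma_t^p/2})$.
- If $p>2$, let $M_t=1\pm i\,(e^{b\gamma_t^2}-1)^{1/2}$, with equally likely signs.

In both cases there is $C_0=C_0(p,b)$ such that

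$$\mathbb E[M_t]=1,\qquad |M_t|^2=e^{b\gamma_t^q},\qquad \mathbb E|M_t-1|^p\le C_0^p\gamma_t^p. \tag{13}$$

For $p\le2$, the last bound holds because the minus sign has probability at most $b\gamma_t^p/4$, while the plus sign gives $|M_t-1|=O(\gamma_t^p)$.

To define the jumps, choose a set of *active* times and a level $R_t\ge1$ for each of them. At an active time, let

$$J_t=\zeta_t\sigma_t\sqrt{R_t},\qquad P[\zeta_t=1]=1-P[\zeta_t=0]=\pi_t:=\gamma_t^pR_t^{-p/2},$$

where $\sigma_t$ is a fair sign. At the other times let $J_t=0$. All the variables $M_t,\zeta_t,\sigma_t$ are independent, and we use the natural filtration of $Z$.

**Proposition 5.** *The process (12) has the following properties.*

*(i) It satisfies $\mathbb E_t[X_t]=\nabla L(Z_t)$ and is admissible, with constants that do not depend on the active times or their levels. If $b=0$ and $h(u)=O(\sqrt u)$, it is uniformly admissible.*

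*(ii) Let $S$ be finite, let $m<\max S$, and let $I$ be the set of active times in $[m,\max S)$. If $R_t\ge\ell_{t+1}(S)$ for all $t\in I$, then*

$$P\big[\exists t\in S:\phi(Z_t)\ge1\big]\ge\frac12\Big(1-\exp\Big(-\sum_{t\in I}\pi_t\Big)\Big). \tag{14}$$

In particular, making every $t<\max S$ active with $R_t=\ell_{t+1}(S)$ gives the lower bound $\frac12\big(1-e^{-\operatorname{cap}_{\epsilon,b}(S)}\big)$.

**Proof.** (i) The director process is

$$X_t=\nabla L(Z_t)-\frac{M_t-1}{\gamma_t}\big(Z_t-\gamma_t\nabla L(Z_t)\big)-\frac{J_t}{\gamma_t}.$$

Its conditional mean is $\nabla L(Z_t)$. We have $\mathbb E|J_t/\gamma_t|^p\le1$ and $|z-\gamma_t\nabla L(z)|\le|z|$. Minkowski's inequality and (13) give

$$\big(\mathbb E_t|X_t|^p\big)^{1/p}\le|\nabla L(Z_t)|+C_0|Z_t|+1.$$

Since $|\nabla L(z)|\le|z|$, this implies (3). If $b=0$, then $M_t=1$ and we can take $C_0=0$. If also $h(u)=O(\sqrt u)$, then $\nabla L$ is bounded, so (3) holds with $B=0$. For $u=|z|^2>\delta$,

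$$\nabla\phi(z)^\intercal\nabla L(z)=\epsilon u\kappa(u)\ge\epsilon\min(1,\delta)\,h(u),$$

which is (4).

(ii) For $t\in I$, let $G_t$ be the event that $\zeta_t=1$ and $\zeta_s=0$ for all later $s\in I$. These events are disjoint, and their union has probability

$$1-\prod_{t\in I}(1-\pi_t)\ge1-\exp\Big(-\sum_{t\in I}\pi_t\Big).$$

Put $Y_t=M_t(Z_t-\gamma_t\nabla L(Z_t))$. The sign $\sigma_t$ is independent of the pair $(Y_t,\mathbf 1_{G_t})$. Hence $G_t'=G_t\cap\{\sigma_t\operatorname{Re}Y_t\ge0\}$ has probability at least $P[G_t]/2$. On $G_t'$,

$$|Z_{t+1}|^2=\big|Y_t+\sigma_t\sqrt{R_t}\big|^2\ge R_t\ge\ell_{t+1}.$$

Let $n$ be the first element of $S$ larger than $t$. On $G_t'$ we have $J_s=0$ for $t<s<n$. If $u=|Z_s|^2\ge\ell_s$ at such a time, then

$$|Z_{s+1}|^2=u\,e^{b\gamma_s^q}\Big(1-\frac\epsilon2\gamma_s\kappa(u)\Big)^2\ge F_s(u)\ge\ell_{s+1}.$$

By induction, $|Z_n|^2\ge1$ on $G_t'$. Summing over $t\in I$ proves (14). □

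Proposition 5 gives one process for each set. The theorem requires a single process that fails along the whole scheme, and we obtain it by placing the jumps in disjoint windows.

**Proof of Theorem 1.** Assume (c), and fix an admissible process and $\delta\in(0,1]$. Proposition 4 applies to $S_n$ for all large $n$. The right side of (10) tends to zero by dominated convergence. This proves (a), and (a) clearly implies (b).

Suppose that (c) fails. Then there are $\epsilon$, $b$ and $\beta>0$ with $\operatorname{cap}_{\epsilon,b}(S_n)>2\beta$ for infinitely many $n$. We choose active times and levels for which the process (12) contradicts (b). There are two cases.

*Case 1: there are $t$ and $R\ge1$ such that $\ell_{t+1}(S_n)\le R$ for infinitely many $n$.* Make $t$ the only active time, with level $R$. For all large such $n$, apply Proposition 5(ii) to the set $\{\min S_n\}$, with $m=0$. It gives

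$$P\Big[\sup_{s\in S_n}\phi(Z_s)\ge1\Big]\ge\tfrac12(1-e^{-\pi_t}),$$

a positive bound that does not depend on $n$.

*Case 2: $\ell_{t+1}(S_n)\to\infty$ for every $t$.* Each fixed term of the series (7) for $S_n$ then tends to zero. Put $m_0=0$. Given $m_j$, choose $n_j$ larger than the indices already chosen, such that

- $\min S_{n_j}>m_j$ and $\operatorname{cap}_{\epsilon,b}(S_{n_j})>2\beta$;
- the terms with $t<m_j$ contribute less than $\beta$ to this capacity.

Then choose $m_{j+1}\in S_{n_j}$ such that the terms with $t<m_{j+1}$ contribute more than $2\beta$. Make every $t\in[m_j,m_{j+1})$ active, with $R_t=\ell_{t+1}(S_{n_j})$.

The windows are disjoint, so this defines one process. The finite set $S_{n_j}\cap[0,m_{j+1}]$ has the same barrier as $S_{n_j}$ up to time $m_{j+1}$. Proposition 5(ii), with $m=m_j$, gives

$$P\Big[\sup_{s\in S_{n_j}}\phi(Z_s)\ge1\Big]\ge\tfrac12(1-e^{-\beta})\quad\text{for every }j.$$

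In both cases (b) fails, which proves the equivalence.

The uniform statement follows in the same way from the cases $b=0$ of Propositions 4 and 5. Its implication from (b) to (c) uses only the first requirement of (U). □

### 4.3. Almost Sure Convergence Theorems Revisited

Theorem 1 and Proposition 3 give a series test for any prescribed subsequence.

**Corollary 1.** *Let $S\subset\mathbb N$ be infinite. Every admissible process satisfies $\phi(Z_t)\to0$ almost surely as $t\to\infty$ in $S$ if, and only if, for all $(\epsilon,b)$ the return condition holds and $\operatorname{cap}_{\epsilon,b}(S)<\infty$. Under (U), the same is true for uniformly admissible processes with $b=0$.*

For $S=\mathbb N$ the barrier equals 1 and the capacity is $\sum_t\gamma_t^p$. We recover the familiar conditions, for which we claim no novelty.

**Corollary 2.** *Suppose that $p\le2$, or that $h(u)=\max(1,u)$. Every admissible process satisfies $\phi(Z_t)\to0$ almost surely if, and only if, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^p<\infty$.*

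**Proof.** By Corollary 1, we may assume $\sum_t\gamma_t^p<\infty$ and examine the return condition. We have $F_t(u)\ge u(1-\epsilon\gamma_t)$. So if $\sum_t\gamma_t<\infty$, the orbit of a large $u$ never falls below 1.

Let $\sum_t\gamma_t=\infty$, and suppose that an orbit never falls below 1. Then $\kappa(u_t)\ge\kappa_0>0$ along it. For $p\le2$ this holds because $Q_t$ is bounded, so the orbit is bounded. For the linear profile, $\kappa=1$. Hence $u_{t+1}\le u_t\exp(b\gamma_t^q-\epsilon\kappa_0\gamma_t)$. Since $\gamma_t\to0$, this forces $u_t\to0$, a contradiction. □

By Example 1, the case $p=2$ contains Theorem A1. The linear profile gives the summability condition of [10].

### 4.4. Convergence in Probability

We now answer the question of [3]. The computations for the next two corollaries are in Appendix C.

**Corollary 3.** *All processes with learning rate $\gamma$ that satisfy the hypotheses of Theorem A1 other than (1) converge to $\overline\eta$ in probability if, and only if,*

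$$\lim_{n\to\infty}\ \sum_{t<n}\frac{\gamma_t^2}{1+\sum_{t<s<n}\gamma_s\exp\left(-b\sum_{t<i<s}\gamma_i^2\right)}=0\quad\text{for every }b\ge0. \tag{15}$$

*This holds whenever $\sum_t\gamma_t=\infty$ and $\gamma_t=o(t^{-1/2})$. It fails for $\gamma_t=c(t+1)^{-1/2}$, however small $c>0$ is.*

Condition (15) implies $\gamma_t\to0$ and the return condition (8). These two simpler conditions cannot replace it, even for monotone learning rates.

**Example 5.** *Let $p=2$. Define $\gamma$ on consecutive stretches $j=1,2,\dots$. If stretch $j$ starts at time $m$, put $g=e^{-j(Q_m+1)}$ and let $\gamma_t=g$ for $\lceil g^{-3}\rceil$ steps. Then $\gamma$ is non-increasing and tends to zero.*

*The first $\lceil g^{-2}\rceil$ steps of the stretch add at least 1 to $\sum_t\gamma_te^{-jQ_t}$. Hence (8) holds for every $b$. However, if the stretch is $[m,n)$ and $t$ belongs to it, then $D_1(t+1,n)\le g/(1-e^{-g^2})\le2/g$. Each of its steps contributes at least $g^3/3$ to $c_1(\{n\})$, so (15) fails.*

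When the moments are bounded, much larger learning rates are allowed.

**Corollary 4.** *Let $h\equiv1$. Every uniformly admissible process satisfies $\phi(Z_n)\to0$ in probability if, and only if,*

$$\lim_{n\to\infty}\ \sum_{t<n}\frac{\gamma_t^p}{(1+\Gamma_n-\Gamma_{t+1})^{p/2}}=0. \tag{16}$$

*This condition takes the following forms.*

- *For $p>2$, it is equivalent to $\sum_t\gamma_t=\infty$ and $\gamma_t\to0$.*
- *For $p=2$, it follows from $\sum_t\gamma_t=\infty$ and $\gamma_t\log t\to0$. For non-increasing $\gamma$, it is equivalent to them.*
- *For $p<2$ and $\gamma_t=(t+1)^{-\alpha}$ with $0<\alpha<1$, it is equivalent to $\alpha>2/p-1$.*

These gains depend on controlling the drift far from the solution. The merely local drift of Example 2 allows no gain over $p$-summability.

**Example 6.** *Suppose that $\sum_t\gamma_t^p=\infty$. For $j\ge2$, choose increasing $n_j$ with $\sum_{t<n_j}\gamma_t^p\ge(j+1)^{p/2}$. Take a profile with $h\le1/\Gamma_{n_j}$ on $[j,j+1]$ for each $j\ge2$. For $b=0$, an orbit starting at $j+1$ stays in $[j,j+1]$ until time $n_j$. Thus $\ell(t,n_j)\le j+1$ and $\operatorname{cap}_{\epsilon,0}(\{n_j\})\ge1$. By Theorem 1, some process admissible for this profile does not converge in probability.*

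### 4.5. The Restarted Learning Rate of Example 4

Here $p=2$, $h\equiv1$ and $B=0$. Let $S$ consist of the times at which a cycle has just been completed. In a cycle with $N$ steps and peak $g$, the step of size $gi/N$ contributes to $c_0(S)$ the amount

$$\frac{(gi/N)^2}{1+g\,i(i-1)/(2N)}\le\frac{4g}{N}.$$

Hence $c_0(S)\le4\sum_jg_j<\infty$. The return condition for $b=0$ is $\sum_t\gamma_t=\infty$, which holds. By Corollary 1 and Proposition 2, $Z_t\to\overline\eta$ almost surely along $S$. The argument uses only $\sum_jg_j<\infty$ and $\sum_jg_jN_j=\infty$, so the cycles may be arbitrarily long.

Now let $n$ be the time after the first $\lceil N_j/2\rceil$ steps of cycle $j$. Each of these steps has size at least $g_j/2$. Inequality (A5) in Appendix C gives

$$c_0(\{n\})\ge\frac{g_j}2\log\Big(1+\frac{g_jN_j}4\Big)\longrightarrow\frac{\log2}2.$$

By the uniform case of Theorem 1, some process of Example 4 does not converge in probability.

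## 5. Conclusions

We have replaced the standard constraint in the theorem of [3] by a necessary and sufficient condition that adapts to the times at which the process is observed. The original theorem is the case in which all late times are observed. Observing one time characterizes convergence in probability, and observing a subsequence gives a series test.

The criterion is exact for the class of admissible processes, and a particular process may converge when it fails. The counterexamples use a fixed gradient field and independent noise, but the law of the noise varies with time. We have not determined the exact condition for identically distributed noise. We have also not determined it for moment bounds that grow strictly between the two cases $B=0$ and $B>0$ of (3).

## Appendix A. The Convergence Theorem of Sánchez-López and Cerquides

We state the theorem with its definitions written out. The third condition is the almost sure form of resemblance; see Proposition 5 of [3].

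**Theorem A1** (Theorem 1 in [3])**.** *Let $\phi:\mathbb R^k\to\mathbb R$ be convex and twice differentiable, with bounded Hessian and a unique minimum point $\overline\eta$. Let $Z_{t+1}=Z_t-\gamma_tX_t$. Then $Z_t\to\overline\eta$ almost surely under the following conditions.*

- *The learning rate satisfies (1).*
- *There are $A,B$ with $\mathbb E_t\|X_t\|^2\le A+B\phi(Z_t)$ for all $t$.*
- *There is $T$ such that, for every $\delta>0$, some $\epsilon_0>0$ satisfies $\nabla\phi(Z_t)^\intercal\mathbb E_t[X_t]\ge\epsilon_0$ whenever $t\ge T$ and $\|Z_t-\overline\eta\|>\delta$.*

## Appendix B. Proof of Lemma 1

Let $\Lambda>0$ be a Lipschitz constant of $\nabla\phi$. Put $K=\sqrt{\Lambda/2}$, $r=\sqrt\phi$ and $x=(r-d)_+$. The letter $C$ denotes constants that depend only on $p,\Lambda,A,B$. We use the convention $0^0=1$.

*Step 1: regularity of $r$.* The Lipschitz gradient gives

$$\phi(\eta+y)\le\phi(\eta)+\nabla\phi(\eta)^\intercal y+K^2\|y\|^2. \tag{A1}$$

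Taking $y=-\nabla\phi(\eta)/\Lambda$ and using $\phi\ge0$, we get $\|\nabla\phi\|\le2Kr$. So the right side of (A1) is at most $(r(\eta)+K\|y\|)^2$, and $r$ is $K$-Lipschitz.

Write $\Delta=r(\eta+y)-r(\eta)$, and evaluate $r$, $x$ and $\nabla\phi$ at $\eta$. If $r>0$, the Lipschitz bound, (A1) and the concavity of the square root give

$$\Delta-\frac{\nabla\phi^\intercal y}{2r}\le\min\Big\{2K\|y\|,\ \frac{K^2\|y\|^2}{2r}\Big\}\le C\,r^{1-q}\|y\|^q. \tag{A2}$$

The last inequality uses $\min(s,s^2)\le s^q$ with $s=\|y\|/r$.

*Step 2: a Taylor bound for $x^p$.* For all real $s$ and $\Delta$,

$$(s+\Delta)_+^p\le s_+^p+p\,s_+^{p-1}\Delta+C\big(|\Delta|^p+s_+^{p-q}|\Delta|^q\big).$$

For $p\le2$ this holds because the derivative of $s_+^p$ is Hölder continuous with exponent $p-1$. For $p>2$, the second derivative is at most $p(p-1)(s_++|\Delta|)^{p-2}$ between $s$ and $s+\Delta$.

Apply this with $s=r-d$. Use $|\Delta|\le K\|y\|$ and, when $x>0$, inequality (A2) together with $r^{1-q}\le x^{1-q}$. We obtain

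$$x(\eta+y)^p\le x^p+\frac{p\,x^{p-1}}{2r}\nabla\phi^\intercal y+C\big(\|y\|^p+x^{p-q}\|y\|^q\big), \tag{A3}$$

where the linear term is read as zero if $x=0$.

*Step 3: conditional expectations.* Take $\eta=Z_t$ and $y=-\gamma_tX_t$. Let $\chi=0$ if $B=0$, and $\chi=1$ otherwise. Since $r\le x+1/2$, inequality (3) and Jensen's inequality give

$$\mathbb E_t\|X_t\|^p\le C(1+\chi x^p),\qquad \mathbb E_t\|X_t\|^q\le C(1+\chi x^q).$$

Take $T\ge1$ and $\epsilon_0$ from (4) with $\delta=d^2$, and put $\epsilon_1=\epsilon_0/4$. For $t\ge T$, on $\{x>0\}$ we have $\nabla\phi^\intercal\mathbb E_t[X_t]\ge\epsilon_0r^2\kappa(r^2)$. The linear term of (A3) therefore has conditional expectation at most $-2\epsilon_1\gamma_t\kappa(r^2)x^{p-1}r$.

Use $r\ge x$ in one half of this term, and $\gamma_t^p\le\gamma_t^q$ in the remainder. For a constant $C_1$,

$$\mathbb E_t[x_{t+1}^p]\le x^p\big(1-\epsilon_1\gamma_t\kappa(r^2)+C_1\chi\gamma_t^q\big)+C_1\gamma_t^p+H, \tag{A4}$$

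where

$$H=C_1\gamma_t^qx^{p-q}-\epsilon_1\gamma_t\kappa(r^2)\,x^{p-1}r.$$

If $p\le2$, then $H\le C_1\gamma_t^p$. This proves (9) with $b_1=C_1\chi$.

Let $p>2$. Then $H=\gamma_tx^{p-2}\big(C_1\gamma_t-\epsilon_1\kappa(r^2)\,xr\big)$, which vanishes if $r\le d$. Two ranges remain.

- If $d<r\le1$, then $\kappa(r^2)=1$, and $H>0$ forces $x<C_1\gamma_t/(\epsilon_1d)$. Hence $H\le C_1\big(C_1/(\epsilon_1d)\big)^{p-2}\gamma_t^p$.
- If $r>1$, then $x\ge r/2\ge1/2$. Hence $H\le4C_1\gamma_t^2x^p$.

This proves (9) with $b_1=C_1(\chi+4)$.

Finally, in the range $r>1$ we also have $\kappa(r^2)\,xr\ge h(r^2)/2$. If $\inf h>0$ and $\gamma_t\to0$, then $H\le0$ in that range for all large $t$. After increasing $T$, we can again take $b_1=C_1\chi$, which is zero when $B=0$. □

## Appendix C. Proofs of Corollaries 3 and 4

Both proofs use the estimate, valid for $m<n$,

$$\log(1+\Gamma_n-\Gamma_m)\le\sum_{m\le t<n}\frac{\gamma_t}{1+\Gamma_n-\Gamma_{t+1}}\le2\log(1+\Gamma_n-\Gamma_m). \tag{A5}$$

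Each summand $y$ lies in $[0,1]$, so $\log(1+y)\le y\le2\log(1+y)$. The logarithms telescope, which gives (A5).

**Proof of Corollary 3.** The equivalence follows from Theorem 1, Example 1 and Proposition 2. For necessity, note that the processes in statement (b), with $p=2$ and $h\equiv1$, satisfy the hypotheses of Theorem A1 other than (1).

Suppose that $\sum_t\gamma_t=\infty$ and $\gamma_t=o(t^{-1/2})$, and fix $b$. If $Q_t$ is bounded, (8) is clear. Otherwise, note that $Q_t=o(\log t)$. For large $t$,

$$\gamma_te^{-bQ_t}\ge\gamma_tt^{-1/2}\ge\gamma_t^2,$$

and (8) holds again. Hence each fixed term of (15) tends to zero.

It remains to bound the tails uniformly in $n$. For large $j$ we have $\gamma_t\le2^{-j/2}$ on the block $[2^j,2^{j+1})$. On this block, $\sum\gamma_t^2\le1$ and $\sum\gamma_t\le2^{j/2}$. Put $n'=\min(n,2^{j+1})$. For $t<n$ in the block, the denominator in (15) is at least $e^{-b}(1+\Gamma_{n'}-\Gamma_{t+1})$. By (A5), the block contributes at most

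$$2e^b\,2^{-j/2}\log(1+2^{j/2}).$$

These bounds are summable in $j$ and independent of $n$, so (15) holds.

If $\gamma_t=c(t+1)^{-1/2}$, then $Q_t\ge c^2\log(t+1)$. The series (8) converges for $b=c^{-2}$, so the term $t=0$ of (15) does not tend to zero. □

**Proof of Corollary 4.** The first and last terms of (16) show that it implies $\Gamma_n\to\infty$ and $\gamma_t\to0$. In particular it implies (U), so it is sufficient by Theorem 1 and Proposition 2. It is necessary because that implication of Theorem 1 only uses $h(u)=O(\sqrt u)$.

*Case $p>2$.* Assume $\Gamma_n\to\infty$ and $\gamma_t\to0$. Since $1+\Gamma_n-\Gamma_{t+1}\ge\frac12(1+\Gamma_n-\Gamma_t)$, the terms of (16) with $t\ge m$ sum to at most

$$2^{p/2}\,\sup_{t\ge m}\gamma_t^{p-1}\int_0^\infty(1+y)^{-p/2}\,dy.$$

This is small for large $m$, and each of the finitely many other terms tends to zero.

*Case $p=2$.* Assume $\Gamma_n\to\infty$ and $\gamma_t\log t\to0$. The terms with $\Gamma_{t+1}\le\Gamma_n/2$ sum to at most $2Q_n/\Gamma_n$, which tends to zero. For the other terms, $t+1\ge\Gamma_{t+1}>\Gamma_n/2$, so $\gamma_t=o(1/\log\Gamma_n)$ uniformly. By (A5), their sum also tends to zero.

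Conversely, if $\gamma$ is non-increasing, (A5) bounds the sum in (16) from below by $\gamma_n\log(1+n\gamma_n)$. This is at least $\frac12\gamma_n\log n$ when $\gamma_n\ge n^{-1/2}$. For the other $n$ we have $\gamma_n\log n\le n^{-1/2}\log n$. So (16) forces $\gamma_n\log n\to0$.

*Case $p<2$.* Let $\gamma_t=(t+1)^{-\alpha}$. The terms with $t\ge n/2$ have a sum of exact order

$$n^{-\alpha p}\sum_{0\le i\le n/2}(1+in^{-\alpha})^{-p/2}\asymp n^{1-(1+\alpha)p/2}.$$

The remaining terms sum to $O\big(n^{-(1-\alpha)p/2}(\log n+n^{1-\alpha p})\big)$. Hence (16) holds exactly when $(1+\alpha)p>2$. □
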